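\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{setting}{Setting}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

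\title{Data Scaling Laws of Operator Learning under Arbitrary Pairing of Samples: A Minimax Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training sets for operator learning reuse their ingredients. One coefficient field is paired with several source terms, and each solution is read at many points. Existing generalization bounds for neural operators require this reuse to be nested, and the case of non-nested or partially paired samples was left open by Yang, Zhang, Zhu, Liao and Liu (2026). We settle it for the mean squared error. For every hypergraph of pairings, we determine the minimax risk over Lipschitz and H\"older classes up to constant factors. The noise may be shared between examples at any level of the hypergraph, and the constants depend neither on the hypergraph nor on the noise levels. The risk is of order $\eps_*^2$, where $\eps_*$ is the scale at which an explicit effective resistance of the hypergraph equals one. The result gives closed-form scaling laws for nested and crossed sampling and an optimal pairing under given budgets. It also gives the minimax rate of dyadic regression on an arbitrary graph. The optimal estimator may give some examples negative weight, and we exhibit designs on which all local averages with nonnegative weights are polynomially suboptimal.
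\end{abstract}

\noindent\textbf{Key words:} operator learning, data scaling law, minimax risk, networked examples, effective resistance

\section{Introduction}

Neural operators are widely used as surrogates for the solution maps of differential equations. The architecture of \citet{chen1995} and DeepONet \citep{lu2021} multiply features of the input function by features of the query point. Multi-input versions \citep{jin2022} add one factor for each further input, such as a coefficient, a source term or a boundary condition. A training example is then a tuple of objects with a label, and one object usually appears in many tuples. The examples are therefore dependent, and their number says little about the attainable error.

\citet{liu2024} analyzed the simplest form of this dependence, in which each of $n$ input functions has its own $n_y$ query points. For Lipschitz operators with inputs in a $b$-dimensional space and a $d$-dimensional query domain, they proved a squared generalization error of order $n^{-2/(2+b+d)}\log^3 n$. The analysis was extended to two inputs by \citet{weihs2026a,weihs2026b}, and to any number of inputs by \citet{yang2026}. These works assume nested sampling, in which each outer sample has its own inner samples, and their rates are expressed in the number of outer samples. \citet[Section 6]{yang2026} point out that in practice one may draw pools of inputs and pair them in different ways. They leave the generalization error under such non-nested or partially paired sampling as an open problem.

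The same question arises in statistics, where sharp rates are known for particular designs. These include independent examples \citep{stone1982}, repeated measurements of random curves \citep{cai2011}, and all pairs from one population \citep{graham2021}; see \citet{ding2026} for outcomes on larger groups. For a general hypergraph of examples, there are upper bounds in terms of the fractional chromatic number \citep{janson2004,usunier2006} and the fractional matching number \citep{wang2017}. \citet{wang2015} optimize the weights of the examples for estimating a mean, and \citet{wang2018} do so for empirical risk minimization on graphs. To our knowledge, the minimax rate of nonparametric regression was not known for a general design, even for bipartite graphs with independent noise.

We start from two ideas of \citet{liu2024}. They expand the operator in a product of partitions of unity, one for the input function and one for the query point. They also split the estimation error into a noise part, which is averaged over $nn_y$ labels, and a sampling part, which is averaged over $n$ functions. In their bound, both parts are multiplied by the entropy of the whole network class. Our observation is that, because the basis is a product, the fluctuation caused by a set $S$ of factors involves only the number of basis functions in those factors. Adding these contributions over $S$ gives a quadratic form in the weights of the examples, and we prove that its minimum determines the minimax risk. Our results are the following, with some special cases listed in Table \ref{tab}.
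\begin{enumerate}
\item For every design, the minimax risk is of order $\eps_*^2$, where $\eps_*$ solves $R(\eps)=1$ and $R$ is an effective resistance computed from one linear system. No logarithmic factor is lost. The result covers infinite-dimensional inputs, noiseless labels, and noise shared between examples.
\item For balanced designs we obtain the rate in closed form. Under given budgets of functions, solver calls and labels, a random pairing is optimal up to constants.
\item On some unbalanced designs, every local average with nonnegative weights has a worse exponent than the minimax rate.
\end{enumerate}

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|l|c|}
\hline
Design & Noise & Minimax risk\\ \hline
Arbitrary & any levels $\tau_S$ & $\eps_*^2$, where $R(\eps_*)=1$\\ \hline
Nested & independent & $n^{-\frac2b}+(nn_y)^{-\frac{2}{b+d}}+\big(\frac{\sigma^2}{nn_y}\big)^{\frac{2}{2+b+d}}$\\ \hline
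Crossed & independent & $n^{-\frac2b}+n_y^{-\frac2d}+\big(\frac{\sigma^2}{nn_y}\big)^{\frac{2}{2+b+d}}$\\ \hline
Crossed & shared, $\tau_S=1$ & $n^{-\frac2{2+b}}+n_y^{-\frac2{2+d}}$\\ \hline
$m$ hubs per side, $b=d$ & shared, $\tau_S=1$ & $m^{-\frac{2}{1+d}}$\\ \hline
\end{tabular}
\caption{Orders of the minimax squared error. The last four rows concern Lipschitz operators with input dimension $b$ and query dimension $d$, under Assumptions \ref{ass.factor}--\ref{ass.noise} and the designs of Section \ref{sec.examples}. Independent noise has variance at most $\sigma^2\le1$.}
\label{tab}
\end{table}

Section \ref{sec.prelim} fixes terminology and Section \ref{sec.setup} describes the sampling model. The results are stated in Section \ref{sec.main} and proved in Section \ref{sec.proof}. Section \ref{sec.conclusion} concludes, and the appendix contains the proofs of the lemmata.

\section{Preliminary}\label{sec.prelim}

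\subsection{Designs and Flows}
Fix an integer $k\ge2$ and write $[k]=\{1,\dots,k\}$. Unless stated otherwise, $S$ and $T$ range over the nonempty subsets of $[k]$.

\begin{definition}[Design]
Let $\cV_1,\dots,\cV_k$ be finite sets of \emph{vertices}, any two of which are equal or disjoint. A \emph{design} is a nonempty set $\cE\subset\cV_1\times\dots\times\cV_k$ of tuples with distinct entries, called \emph{edges}. The \emph{$S$-face} of an edge $e$ is $e_S=(e_i)_{i\in S}$. We write $\cE_S=\{e_S:e\in\cE\}$ and $M_S=|\cE_S|$.
\end{definition}

\begin{definition}[Unit flow]
The \emph{$S$-marginal} of $w\in\RR^{\cE}$ is the function $w_S(t)=\sum_{e:\,e_S=t}w_e$ on $\cE_S$. We call $w$ a \emph{unit flow} if $\sum_ew_e=1$. Its entries may be negative.
\end{definition}

\subsection{Notation}
For $a\ge0$, $\CL_a(z)$ is the point of $[-a,a]$ nearest to $z$. The Euclidean norm of a vector, or of a function on a finite set, is $\|\cdot\|$. The letters $c$ and $C$ denote positive constants that depend only on $k$ and on the parameters $B,\gamma,d_i,s_i$ of Assumption \ref{ass.factor}. In particular, they do not depend on the design or on the noise levels. We write $a\asymp a'$ if $ca'\le a\le Ca'$.

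\section{Problem Setup and Sampling Designs}\label{sec.setup}

\subsection{Problem Setup}
We regard an operator $G$ with $k-1$ inputs as the function
\[
f(u_1,\dots,u_{k-1},y)=G(u_1,\dots,u_{k-1})(y)
\]
on a product $\cX=\cX_1\times\dots\times\cX_k$. The first $k-1$ factors are sets of functions and the last is the query domain. Our analysis treats all factors alike, so it applies to any regression function on a product space.

\begin{setting}\label{setting}
Let $\cE$ be a fixed design and let $\rho=\rho_1\otimes\dots\otimes\rho_k$ be a probability measure on $\cX$. If $\cV_i=\cV_j$, then factors $i$ and $j$ are identical and $\rho_i=\rho_j$. Each vertex $v\in\cV_i$ carries a covariate $X_v\sim\rho_i$. Each nonempty set $A$ of vertices carries a hidden variable $Z_A$, uniform on $[0,1]$. All these variables are independent. For a face $t$, let $X_t=(X_{t_i})_i$, and let $Z_t$ be the hidden variable of its set of entries. We observe all covariates and the labels
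\begin{equation}\label{eq.model}
Y_e=f(X_e)+\zeta(X_e,\Zb_e),\qquad \Zb_e=(Z_{e_T})_T,\qquad e\in\cE,
\end{equation}
where $\zeta$ is a measurable function. The objects $f$, $\rho$ and $\zeta$ are unknown.
\end{setting}

The noise in \eqref{eq.model} has the form of the Aldous--Hoover representation of an exchangeable array \citep{aldous1981}, which is also the model of \citet{graham2021}. It can describe unresolved features of an input through $Z_{e_i}$, and the error of one solver call through $Z_{e_{[k-1]}}$. Noise in a single label enters through $Z_e$.

\subsection{Examples}\label{sec.examples}
In the following examples $k=2$.

\begin{example}[Nested design]\label{ex.nested}
Each of $n$ input functions has its own $n_y$ query points, as in \citet{liu2024}. The design is a union of $n$ disjoint stars.
\end{example}

\begin{example}[Crossed design]
All $n$ input functions share the same $n_y$ random query points. The design is a complete bipartite graph.
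\end{example}

\begin{example}[Hub design]\label{ex.hub}
The sets $\cV_1$ and $\cV_2$ are disjoint. Each consists of $m$ reference objects, called hubs, and $m^2$ other objects. A pair is labeled if it contains at least one hub.
\end{example}

\begin{example}[Dyadic regression]
Here $\cV_1=\cV_2$ and $\cE$ is any directed graph without loops. \citet{graham2021} study the complete graph.
\end{example}

\section{Main Results}\label{sec.main}

\subsection{Assumptions}
Each factor has a function $N_i(\eps)$, which counts the basis functions needed for accuracy $\eps$.

\begin{assumption}[Factors]\label{ass.factor}
There are constants $B\ge1$ and $\gamma>2$ such that each factor is of one of two types.
\begin{enumerate}[label=(\roman*)]
\item \emph{Euclidean factor.} $\cX_i=[0,1]^{d_i}$, a smoothness $s_i>0$ is given, and $\rho_i$ has a density with values in $[1/B,B]$. We set $N_i(\eps)=\eps^{-d_i/s_i}$.
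\item \emph{Metric factor.} $\cX_i$ is a compact metric space and $\rho_i$ is any Borel probability measure. The function $N_i:(0,1]\to[1,\infty)$ is continuous and $\eps^\gamma N_i(\eps)$ is nonincreasing. For each $\eps\in(0,1]$, the space $\cX_i$ has a partition into at most $BN_i(\eps)$ Borel sets of diameter at most $B\eps$, and it contains at least $N_i(\eps)/B$ points at mutual distance at least $\eps/B$.
\end{enumerate}
\end{assumption}

A convex body in a function space of dimension $b\ge3$ is a metric factor with $N_i(\eps)=\eps^{-b}$. The unit H\"older ball of smoothness $r$ on $[0,1]^D$, with the supremum norm, has metric entropy of order $\eps^{-\alpha}$, where $\alpha=D/r$ \citep{kolmogorov1959}. For large $B$ it is therefore a metric factor with $\gamma=3$ and
\begin{equation}\label{eq.infdim}
N_i(\eps)=\exp(3\eps^{-\alpha}/\alpha).
\end{equation}

\begin{assumption}[Target]\label{ass.f}
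The target $f$ belongs to the class $\cF$ of measurable functions $\cX\to[-1,1]$ with the following regularity in each variable when the others are fixed. In a metric factor, $f$ is $1$-Lipschitz. In a Euclidean factor, $f$ has continuous derivatives up to order $\ell_i=\lceil s_i\rceil-1$, and those of order $\ell_i$ are H\"older continuous with exponent $s_i-\ell_i$ and constant $1$.
\end{assumption}

\begin{assumption}[Noise]\label{ass.noise}
Numbers $\tau_S\ge0$ are given, with $\tau_S\le\tau_T$ whenever $S\subset T$. Let $\Zb=(Z_T)_T$ have independent uniform entries. For every $x\in\cX$, the variable $\zeta(x,\Zb)$ has mean zero, and for every $S$,
\[
\EE\,\zeta_S(x,\Zb)^2\le\tau_S^2,\qquad\text{where }\ \zeta_S(x,\Zb)=\EE\big[\zeta(x,\Zb)\mid Z_T,\ T\subset S\big].
\]
\end{assumption}

Thus $\tau_S^2$ bounds the part of the noise variance that is attached to an $S$-face. Monotonicity is no restriction, since $\EE\,\zeta_S^2$ increases with $S$. Independent label noise of variance at most $\sigma^2$ is covered by $\tau_{[k]}=\sigma$ and $\tau_S=0$ for all other $S$.

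The minimax risk of the design is
\[
\fM(\cE)=\inf_{\widehat f}\ \sup_{f,\rho,\zeta}\ \EE\int_{\cX}(\widehat f-f)^2\,d\rho .
\]
The infimum is over all estimators in Setting \ref{setting}, and the supremum is over all $f,\rho,\zeta$ satisfying Assumptions \ref{ass.factor}--\ref{ass.noise}.

\subsection{Minimax Risk and Data Scaling Law}
For $\eps\in(0,1]$ and $w\in\RR^{\cE}$, define
\begin{equation}\label{eq.energy}
\lambda_S(\eps)=\Big(1+\frac{\tau_S^2}{\eps^2}\Big)\prod_{i\in S}N_i(\eps),
\qquad
Q_\eps(w)=\sum_S\lambda_S(\eps)\,\|w_S\|^2 .
\end{equation}
We have $Q_\eps(w)=w^\top K_\eps w$ with $K_\eps(e,e')=\sum_S\lambda_S(\eps)1\{e_S=e'_S\}$. This matrix is positive definite because of the term $S=[k]$. The \emph{resistance} of the design at scale $\eps$ is
\begin{equation}\label{eq.R}
R(\eps)=\min_{w\text{ unit flow}}Q_\eps(w)=\frac{1}{\one^\top K_\eps^{-1}\one}.
\end{equation}
Let $\gamma_0$ be the minimum of $\gamma$ and the ratios $d_i/s_i$. Assumption \ref{ass.factor} gives
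\begin{equation}\label{eq.scale}
\lambda_S(a\eps)\le a^{-\gamma_0}\lambda_S(\eps),\qquad R(a\eps)\le a^{-\gamma_0}R(\eps)\qquad(1\le a\le1/\eps).
\end{equation}
So $R$ is continuous and strictly decreasing, and $R(\eps)\to\infty$ as $\eps\to0$. If $R(1)<1$, let $\eps_*$ be the solution of $R(\eps_*)=1$. Otherwise let $\eps_*=1$.

\begin{theorem}\label{thm.main}
Consider Setting \ref{setting} under Assumptions \ref{ass.factor}--\ref{ass.noise}. There are constants $c,C>0$, depending only on $k,B,\gamma$ and the $d_i,s_i$, such that for every design $\cE$ and all noise levels $(\tau_S)$,
\[
c\,\eps_*^2\le\fM(\cE)\le C\,\eps_*^2 .
\]
\end{theorem}

The upper bound is proved in Section \ref{proof.upper} and the lower bound in Section \ref{proof.lower}. We add four comments.

\begin{itemize}
\item \textbf{Data scaling law.} For $k=2$, the quantity $R(\eps)$ is an electrical resistance. Take disjoint copies of $\cV_1$ and $\cV_2$. Join a source to each vertex of $\cV_1$ by a resistor $\lambda_{\{1\}}$, and each vertex of $\cV_2$ to a sink by a resistor $\lambda_{\{2\}}$. Replace each labeled pair by a resistor $\lambda_{\{1,2\}}$. By Thomson's principle, $R(\eps)$ is the resistance between source and sink. Up to constant factors in $\eps$, accuracy $\eps$ is attainable exactly when this resistance is at most one.

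\item \textbf{Optimality.} The lower bound uses one fixed $\rho$ and one fixed Gaussian noise, so it holds even when both are known. The upper bound uses neither, and it requires only two moments of the noise.

\item \textbf{Network estimators.} Suppose $\rho$ is known, as it is for simulated data. Let $\mathcal G_{\rm NN}$ be a network class that approximates each $f\in\cF$ within $\eps_*$. Choose $\widehat G\in\mathcal G_{\rm NN}$ whose $L^2(\rho)$ distance to our estimator $\widehat f$ is within $\eps_*$ of the smallest possible. Then $\|\widehat G-f\|_{L^2(\rho)}\le2\|\widehat f-f\|_{L^2(\rho)}+2\eps_*$, so $\widehat G$ also attains the rate. For Lipschitz operators with one input, \citet[Theorems 1 and 3]{liu2024} construct such DeepONet classes.

\item \textbf{Connection to existing works.} \citet{wang2017} use the fractional matching number $\nu^*$ as the effective sample size. A maximum fractional matching divided by $\nu^*$ is a unit flow with $\|w_S\|^2\le\max_tw_S(t)\le1/\nu^*$. Hence $R\le2^k\lambda_{[k]}/\nu^*$, which gives the rate for $\nu^*$ independent examples. This can be far from the truth. Take the crossed $n\times n$ design with two Euclidean factors, $d_i=d$, $s_i=1$, and independent noise with $\sigma=1$. The matching bound is $n^{-1/(1+d)}$, whereas $\fM\asymp n^{-2/(1+d)}$ by Corollary \ref{cor.balanced} below.
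\end{itemize}

\begin{remark}
The estimator uses an input function in a metric factor only to find its cell in partitions at scales $\eps\ge\eps_*$. It is therefore enough to observe continuous sensor values that determine the function up to distance $\eps_*$. Assign the function to the first cell whose closure contains a function with the same sensor values. This increases the diameters by at most $2\eps_*$.
\end{remark}

\begin{remark}
When $\rho_i$ is arbitrary, the threshold $2$ for $\gamma$ cannot be lowered. An atom of mass $1/n$, far from the rest of the support, is missed by $n$ draws with constant probability. This forces a risk of order at least $1/n$, which exceeds $n^{-2/b}$ if $b<2$. Factors of low dimension are covered by type (i).
\end{remark}

\subsection{Balanced Designs and Sampling Budgets}
We call a design \emph{$L$-balanced} if, for every $S$, each $S$-face lies in at most $L|\cE|/M_S$ edges. Fully crossed designs, and nested designs with constant branching at each level, are $1$-balanced. For balanced designs only the counts $M_S$ matter.

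\begin{corollary}\label{cor.balanced}
Let $\cE$ be $L$-balanced. The following hold with constants that may also depend on $L$ and on the exponents below.
\begin{enumerate}[label=(\roman*)]
\item If $N_i(\eps)=\eps^{-\beta_i}$ for all $i$, and $\beta_S=\sum_{i\in S}\beta_i$, then
\begin{equation}\label{eq.balanced}
\fM(\cE)\asymp\min\Big\{1,\ \max_S\Big[M_S^{-2/\beta_S}+\big(\tau_S^2/M_S\big)^{2/(2+\beta_S)}\Big]\Big\}.
\end{equation}
\item Suppose each factor $i<k$ satisfies \eqref{eq.infdim} with exponent $\alpha_i$, and $N_k(\eps)=\eps^{-\beta}$. If $\tau_{[k]}\le1$ and $n_i:=M_{\{i\}}\ge2$ for all $i$, then
\[
\fM(\cE)\asymp\max_{i<k}(\log n_i)^{-2/\alpha_i}+n_k^{-2/\beta}+\big(\tau_{\{k\}}^2/n_k\big)^{2/(2+\beta)}.
\]
\end{enumerate}
\end{corollary}

Part (i) gives the nested and crossed rows of Table \ref{tab}. Under our assumptions, the nested rate removes the factor $\log^3n$ from \citet[Theorem 4]{liu2024}. It also shows that the exponent of $n$ improves from $2/(2+b+d)$ to $2/b$ as $n_y$ grows. For the complete dyadic design on $n$ units, with $d_i=d$, $s_i=s$ and $\tau_S=1$, part (i) gives $n^{-2s/(2s+d)}$. This agrees with the pointwise rate of \citet{graham2021}. For infinite-dimensional inputs and nested sampling, the $L^2$ bound of \citet{yang2026} is $(\log n_1)^{-2/\max_i\alpha_i}$ times a power of $\log\log n_1$. Part (ii) removes that power, relates each input to its own sample size, and does not require nesting.

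Next we choose the design. Let the $\cV_i$ be disjoint, and let $n_1,\dots,n_k,n,n_y$ be positive integers. We call $\cE$ \emph{affordable} if
\[
|\cV_i|\le n_i\ \text{ for all }i,\qquad M_{[k-1]}\le n,\qquad|\cE|\le nn_y .
\]
These constraints limit the numbers of objects, solver calls and labels. Put $n_S=\prod_{i\in S}n_i$ and
\[
\overline M_S=\begin{cases}\min\{n_S,n\},&k\notin S,\\ \min\{n_S,nn_k,nn_y\},&k\in S.\end{cases}
\]

\begin{corollary}\label{cor.budget}
There is an affordable design $\cE_0$, depending only on the budgets, such that $\fM(\cE_0)\le C\,\fM(\cE)$ for every affordable $\cE$, all factors and all noise levels. If $N_i(\eps)=\eps^{-\beta_i}$, then $\fM(\cE_0)$ is given by \eqref{eq.balanced} with $\overline M_S$ in place of $M_S$.
\end{corollary}

Both corollaries are proved in Section \ref{proof.cor}, where $\cE_0$ is obtained by pairing the objects at random.

\subsection{Unbalanced Designs and Negative Weights}
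In an unbalanced design, the optimal flow can run backwards along some edges. The next result shows that this affects the exponent. A \emph{nonnegative local average} is an estimator $\widehat f(x)=\sum_eW_e(x)Y_e$ whose weights $W_e(x)\ge0$ depend only on $x$, the design and the covariates. Nearest-neighbor estimators, histograms and Nadaraya--Watson estimators with nonnegative kernels are of this form, also after any nonnegative reweighting of the edges.

\begin{theorem}\label{thm.hub}
Consider the hub design of Example \ref{ex.hub}, with two Euclidean factors, $d_i=d$, $s_i=1$ and all $\tau_S=1$. Then $\fM(\cE)\asymp m^{-2/(1+d)}$. Every nonnegative local average has worst-case risk at least $c\,m^{-2/(2+d)}$.
\end{theorem}

The proof is in Section \ref{proof.hub}. This design has at most $2m$ pairwise disjoint edges, yet its minimax rate is that of $m^2$ independent examples.

\section{Proof of Main Results}\label{sec.proof}

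Several tools below are classical. We compute variances by the decomposition of \citet{hoeffding1948}, as \citet{wang2015} do for networked data; see also \citet{owen2012} for crossed random effects. The minimizer in \eqref{eq.R} is a vector of generalized least squares weights. We use medians to raise confidence and, in the spirit of Lepski's method, compare estimates across scales. The lower bound follows Assouad's scheme \citep{tsybakov2009}. \citet{graham2021} hide a signal in vertex effects for the complete graph, and \citet{lyons1992} shows that an optimally weighted second moment is sharp for percolation on trees. Lemmata \ref{lem.split} and \ref{lem.absorb} are the steps that make the two bounds meet for every design and all noise levels.

\subsection{Proof of the Upper Bound in Theorem \ref{thm.main}}\label{proof.upper}

For $\eps\in(0,1]$, partition each metric factor as in Assumption \ref{ass.factor}. Partition each Euclidean factor into cubes of side
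\begin{equation}\label{eq.side}
h_i=1/\lceil\eps^{-1/s_i}\rceil\in[\eps^{1/s_i}/2,\ \eps^{1/s_i}].
\end{equation}
A \emph{cell} of scale $\eps$ is a product $\Delta=\Delta_1\times\dots\times\Delta_k$ of such pieces. We write $\Delta_S=\prod_{i\in S}\Delta_i$ and $p_S=\prod_{i\in S}\rho_i(\Delta_i)$. Let $\Pi=\Pi_1\otimes\dots\otimes\Pi_k$, where $\Pi_i$ consists of the constants for a metric factor and of the polynomials of degree at most $\ell_i$ for a Euclidean factor.

Given a unit flow $w$, define $\widetilde f_{w,\eps}$ on each cell $\Delta$ as the element of $\Pi$ that solves
\begin{equation}\label{eq.normal}
\sum_{e:\,X_e\in\Delta}w_e\big(Y_e-\widetilde f_{w,\eps}(X_e)\big)\pi(X_e)=0\qquad\text{for all }\pi\in\Pi .
\end{equation}
If there is no unique solution, set it to zero on $\Delta$. The first lemma, proved in Appendix \ref{app.local}, bounds the probability that this fit fails.

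\begin{lemma}\label{lem.local}
There is a constant $C_1\ge1$ such that, for every unit flow $w$ and every cell $\Delta$ of scale $\eps$ with $\rho(\Delta)>0$,
\[
\PP\Big(\sup_\Delta|\widetilde f_{w,\eps}-f|>C_1\eps\Big)\le C_1\sum_S\Big(1+\frac{\tau_S^2}{\eps^2}\Big)\frac{\|w_S\|^2}{p_S}.
\]
\end{lemma}

The second lemma, proved in Appendix \ref{app.split}, splits a design of low resistance into independent parts.

\begin{lemma}\label{lem.split}
For every integer $m\ge1$ there is $c_m\in(0,1]$, depending only on $m$ and $k$, with the following property. If $R(\eps)\le c_m$, then there are unit flows $w^1,\dots,w^m$ with $Q_\eps(w^r)\le1$ for all $r$, whose supports involve pairwise disjoint sets of vertices.
\end{lemma}

\begin{proof}[Proof of the upper bound]
Let $q$ be the least integer with $q\gamma_0>2$, and put $m=2q-1$ and $\eps_0=c_m^{-1/\gamma_0}\eps_*$. If $\eps_0\ge1$, the estimator $\widehat f=0$ has risk at most $1\le\eps_0^2$. Otherwise $R(\eps_*)=1$, so $R(\eps_0)\le c_m$ by \eqref{eq.scale}. Lemma \ref{lem.split} then gives flows $w^1,\dots,w^m$ with
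\begin{equation}\label{eq.marg}
\|w^r_S\|^2\le1/\lambda_S(\eps_0)\qquad\text{for all }r\text{ and }S.
\end{equation}

\noindent$\bullet$ \emph{The estimator.}
Let $\eps_j=2^j\eps_0$, and let $J$ be the largest index with $\eps_J\le1$. For $0\le j\le J$, let $g_j(x)$ be the median of the $m$ numbers $\widetilde f_{w^r,\eps_j}(x)$. Define
\[
\widehat f_{J+1}=0,\qquad\widehat f_j=\widehat f_{j+1}+\CL_{3C_1\eps_j}\big(g_j-\widehat f_{j+1}\big),\qquad\widehat f=\widehat f_0 .
\]
Call the scale $j$ \emph{bad at $x$} if $|g_j(x)-f(x)|>C_1\eps_j$. We have $|\widehat f_{J+1}-f|\le1\le C_1\eps_{J+1}$. If $|\widehat f_{j+1}(x)-f(x)|\le C_1\eps_{j+1}$ and $j$ is not bad at $x$, then the clipping is inactive and $\widehat f_j(x)=g_j(x)$. So the error at $x$ is at most $C_1\eps_0$ when no scale is bad. If $j$ is the largest bad scale, the error is at most $C_1\eps_{j+1}+3C_1\sum_{l\le j}\eps_l\le8C_1\eps_j$. Hence
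\begin{equation}\label{eq.risk}
\EE\int(\widehat f-f)^2d\rho\le C\eps_0^2\Big(1+\sum_{j=0}^J4^j\int\PP(j\text{ is bad at }x)\,d\rho(x)\Big).
\end{equation}

\noindent$\bullet$ \emph{Bounding the probability of a bad scale.}
Let $\Delta_{ij}(x_i)$ be the piece of scale $\eps_j$ in $\cX_i$ that contains $x_i$. It has positive mass for $\rho_i$-almost every $x_i$. Put
\[
\vartheta_{ij}(x_i)=\frac{1}{N_i(\eps_0)\,\rho_i(\Delta_{ij}(x_i))},\qquad\vartheta_{Sj}(x)=\prod_{i\in S}\vartheta_{ij}(x_i).
\]
By Lemma \ref{lem.local}, \eqref{eq.marg} and $\eps_j\ge\eps_0$, each of the $m$ fits errs by more than $C_1\eps_j$ at $x$ with probability at most $C_1\sum_S\vartheta_{Sj}(x)$. The fits involve disjoint sets of vertices, so they are independent. The median can be bad only if at least $q$ of them err. Therefore
\begin{equation}\label{eq.bad}
\PP(j\text{ is bad at }x)\le C\sum_S\min\{1,\vartheta_{Sj}(x)\}^q .
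\end{equation}

For a Euclidean factor, \eqref{eq.side} and the density bound give $\vartheta_{ij}\le C2^{-j\gamma_0}$ everywhere. For a metric factor, each piece of positive mass contributes $1/N_i(\eps_0)$ to the integral of $\vartheta_{ij}$, so
\[
\int\vartheta_{ij}\,d\rho_i\le BN_i(\eps_j)/N_i(\eps_0)\le B2^{-j\gamma}.
\]
If $S$ contains only Euclidean factors, its term in \eqref{eq.bad} is at most $C2^{-jq\gamma_0}$. Otherwise we bound its term by $\vartheta_{Sj}$, whose integral factorizes and is at most $C2^{-j\gamma}$. Both $q\gamma_0$ and $\gamma$ exceed $2$, so the sum in \eqref{eq.risk} is bounded by a constant. The risk is thus at most $C\eps_0^2$, which is a constant multiple of $\eps_*^2$.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem \ref{thm.main}}\label{proof.lower}

When the resistance is large, duality writes the constant function on $\cE$ as a sum of functions of the faces that are small in a weighted norm. We would like to hide each summand in the noise attached to those faces. The difficulty is that some types of faces carry little or no noise. The next lemma, proved in Appendix \ref{app.absorb}, eliminates those summands. At a given scale $\eps$, put $\mu_S=\tau_S/\eps$, and call $S$ \emph{noisy} if $\mu_S\ge1$.

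\begin{lemma}\label{lem.absorb}
Let $\cE'\subset\cE$ be nonempty. Suppose the functions $a_S:\cE_S\to\RR$ satisfy
\[
\sum_Sa_S(e_S)=1\ \text{ for all }e\in\cE',\qquad\sum_S\frac{\|a_S\|^2}{1+\mu_S^2}\le2^{-k-3}.
\]
Then there are functions $b_S:\cE_S\to\RR$, indexed by the noisy sets, such that
\[
\sum_{S\text{ noisy}}b_S(e_S)=1\ \text{ for all }e\in\cE',\qquad\sum_{S\text{ noisy}}\frac{\|b_S\|}{\mu_S}\le1 .
\]
\end{lemma}

\begin{proof}[Proof of the lower bound]
Let $\delta=2^{-k-4}B^{-k}$ and $\eps=\delta^{1/\gamma_0}\eps_*$. Since $R(\eps_*)\ge1$, \eqref{eq.scale} gives $R:=R(\eps)\ge1/\delta$. The minimizer in \eqref{eq.R} is $w=RK_\eps^{-1}\one$, so $\sum_S\lambda_Sw_S(e_S)=(K_\eps w)_e=R$ for every edge $e$. The functions $a_S=\lambda_Sw_S/R$ therefore satisfy
\begin{equation}\label{eq.dual}
\sum_Sa_S(e_S)=1\ \text{ for all }e\in\cE,\qquad\sum_S\frac{\|a_S\|^2}{\lambda_S}=\frac1R\le\delta .
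\end{equation}

\noindent$\bullet$ \emph{The targets.}
In a Euclidean factor, let $\rho_i$ be uniform and let the $\Delta_i$ be the cubes of \eqref{eq.side}. Fix a smooth function with values in $[0,1]$ that is compactly supported in $(0,1)^{d_i}$ and equals one on $[\frac14,\frac34]^{d_i}$. Let $\phi_{\Delta_i}$ be its rescaling to $\Delta_i$.

In a metric factor, let $\rho_i$ be uniform on a separated set from Assumption \ref{ass.factor}. For each point $z$ of this set, let $\Delta_i$ be the open ball of radius $\eps/(2B)$ around $z$, and let $\phi_{\Delta_i}(x_i)=\max\{0,1-2B\,\mathrm{dist}(x_i,z)/\eps\}$. We make the same choices in identical factors.

In both cases the $\Delta_i$ are disjoint and $\rho_i(\Delta_i)\le B/N_i(\eps)$. For $\Delta=\prod_i\Delta_i$, put $\phi_\Delta(x)=\prod_i\phi_{\Delta_i}(x_i)$. Then $\sum_\Delta\int\phi_\Delta^2\,d\rho\ge c$. For signs $\theta_\Delta\in\{-1,1\}$, define
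\begin{equation}\label{eq.ftheta}
f_\theta=\kappa\eps\sum_\Delta\theta_\Delta\phi_\Delta .
\end{equation}
As a function of $x_i$ alone, $f_\theta$ is a combination of the disjointly supported $\phi_{\Delta_i}$ with coefficients of size at most $\kappa\eps$. Its H\"older constant is thus at most $C\kappa\eps h_i^{-s_i}\le C2^{s_i}\kappa$ in a Euclidean factor. Its Lipschitz constant is at most $4B\kappa$ in a metric factor. We fix a constant $\kappa\le2^{-1-k/2}$ so small that every $f_\theta$ lies in $\cF$.

\medskip\noindent$\bullet$ \emph{The noise.}
Fix a measurable map that turns a uniform variable into an array of independent standard normal variables indexed by triples $(\Delta,S,o)$, where $o$ is an ordering of $S$. For $t\in\cE_S$, apply this map to $Z_t$. Let $g_{\Delta,S}(t)$ be the entry $(\Delta,S,o)$ for which $o$ is the order of the numbers $(Z_{t_i})_{i\in S}$.

Two distinct $S$-faces with the same set of entries have different orders almost surely. Given the hidden variables of single vertices, the $g_{\Delta,S}(t)$ with $|S|\ge2$ are therefore independent standard normal. Those with $|S|=1$ are distinct entries of the arrays of single vertices. So all the $g_{\Delta,S}(t)$ are independent standard normal, and they are independent of the covariates. Set
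\[
\zeta(x,\Zb_e)=2^{-k/2}\sum_\Delta\phi_\Delta(x)\sum_T\tau_T\,g_{\Delta,T}(e_T).
\]
The conditional expectation $\zeta_S$ keeps exactly the terms with $T\subset S$. Its variance is at most $2^{-k}\sum_{T\subset S}\tau_T^2\le\tau_S^2$, so Assumption \ref{ass.noise} holds.

\medskip\noindent$\bullet$ \emph{Changing one sign.}
Fix $\Delta$ and let $\cE'=\{e:X_e\in\Delta\}$. For $e\in\cE'$,
\begin{equation}\label{eq.labels}
Y_e=\eps\,\phi_\Delta(X_e)\Big(\kappa\theta_\Delta+2^{-k/2}\sum_S\mu_S\,g_{\Delta,S}(e_S)\Big).
\end{equation}
The other labels involve neither $\theta_\Delta$ nor the variables $g_{\Delta,S}$. Put $a'_S(t)=a_S(t)1\{X_t\in\Delta_S\}$. Then $\sum_Sa'_S(e_S)=1$ on $\cE'$, and by \eqref{eq.dual},
\[
\EE\sum_S\frac{\|a'_S\|^2}{1+\mu_S^2}=\sum_S\frac{p_S\|a_S\|^2}{1+\mu_S^2}\le B^k\sum_S\frac{\|a_S\|^2}{\lambda_S}\le2^{-k-4}.
\]
By Markov's inequality, the sum on the left is at most $2^{-k-3}$ with probability at least $1/2$.

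Condition on covariates for which this bound holds. If $\cE'$ is empty, the labels do not depend on $\theta_\Delta$. Otherwise let $b_S$ be given by Lemma \ref{lem.absorb}. By \eqref{eq.labels}, changing $\theta_\Delta$ from $-1$ to $1$ has the same effect on all labels as adding $2^{1+k/2}\kappa\,b_S(t)/\mu_S$ to $g_{\Delta,S}(t)$ for each noisy $S$ and each $t$. This shift of a standard Gaussian vector has length at most $2^{1+k/2}\kappa\le1$. By Pinsker's inequality, it changes the law by at most $1/2$ in total variation. The law of the covariates does not depend on $\theta$. Hence the laws $P_+$ and $P_-$ of the data, for two sign vectors that differ only at $\Delta$, are at total variation distance at most $3/4$.

\medskip\noindent$\bullet$ \emph{Summing over the cells.}
Let $\psi=\kappa\eps\phi_\Delta$. Pointwise, $(\widehat f-\psi)^2+(\widehat f+\psi)^2\ge2\psi^2$. Integrate this over $\Delta$, and then against the measure $\min\{P_+,P_-\}$, which has mass at least $1/4$. We obtain
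\[
\frac12\Big(\EE_+\int_\Delta(\widehat f-\psi)^2d\rho+\EE_-\int_\Delta(\widehat f+\psi)^2d\rho\Big)\ge\frac{\kappa^2\eps^2}{4}\int\phi_\Delta^2\,d\rho .
\]
Averaging over the other signs and summing over $\Delta$ shows that the average risk of any estimator over $\theta$ is at least $c\eps^2=c\,\delta^{2/\gamma_0}\eps_*^2$.
\end{proof}

\subsection{Proof of Corollaries \ref{cor.balanced} and \ref{cor.budget}}\label{proof.cor}

Every unit flow satisfies $\|w_S\|^2\ge1/M_S$ by the Cauchy--Schwarz inequality. So for every design,
\begin{equation}\label{eq.count}
R(\eps)\ge\sum_S\lambda_S(\eps)/M_S .
\end{equation}
By \eqref{eq.scale}, knowing $R$ up to a constant factor determines $\eps_*$ up to a constant factor.

\begin{proof}[Proof of Corollary \ref{cor.balanced}]
The uniform flow has $\|w_S\|^2\le\max_tw_S(t)\le L/M_S$, so \eqref{eq.count} is tight up to the factor $L$. Let $\eps_S\in(0,1]$ solve $\lambda_S(\eps_S)=M_S$, with $\eps_S=1$ if there is no solution. By \eqref{eq.scale}, $\eps_*\asymp\max_S\eps_S$.

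In case (i) the equation for $\eps_S$ reads $\eps^{-\beta_S}+\tau_S^2\eps^{-2-\beta_S}=M_S$, and Theorem \ref{thm.main} gives \eqref{eq.balanced}. In case (ii) the set $S=\{k\}$ gives the last two terms in the same way. For any other $S$, let $i\in S\setminus\{k\}$ maximize $\alpha_i$. Then $\log\lambda_S(\eps)\asymp\eps^{-\alpha_i}$ on $(0,1]$, so $\eps_S\asymp(\log M_S)^{-1/\alpha_i}$. Finally $M_S\ge n_i$, with equality for $S=\{i\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.budget}]
Every affordable design has $M_S\le\overline M_S$, so its resistance is at least $\sum_S\lambda_S/\overline M_S$.

For the construction, take $|\cV_i|=n_i$. Draw $n$ tuples from $\cV_1\times\dots\times\cV_{k-1}$, and for each of them draw $n_y$ vertices from $\cV_k$. All draws are uniform and independent. This gives a list of $nn_y$ edges, possibly with repetitions. Let $\cE_0$ be the set of these edges, which is affordable, and let $w$ be the empirical distribution of the list.

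The number $\EE\|w_S\|^2$ is the probability that two independent uniform positions in the list have the same $S$-face. If $k\notin S$, it is at most $1/n+1/n_S$. If $k\in S$, we distinguish whether the two positions coincide, differ but come from the same draw of a tuple, or come from different draws. This gives the bound $1/(nn_y)+1/(nn_k)+1/n_S$. In both cases $\EE\|w_S\|^2\le3/\overline M_S$. So some realization has $\sum_S\overline M_S\|w_S\|^2\le3\cdot2^k$. Its resistance is at most $3\cdot2^k\sum_S\lambda_S/\overline M_S$ for every choice of the $\lambda_S$. Both claims now follow from Theorem \ref{thm.main}, as in the previous proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm.hub}}\label{proof.hub}

\begin{proof}
$\bullet$ \emph{The minimax risk.}
Give weight $m^{-3}$ to each of the $2m^3$ edges with exactly one hub, and weight $-m^{-2}$ to each of the $m^2$ edges with two hubs. These signs follow the combination rule of \citet{smolyak1963}. The weights form a unit flow whose marginal is $0$ at each hub and $m^{-2}$ at every other vertex. Hence $\|w_{\{i\}}\|^2=m^{-2}$ and $\|w\|^2\le3m^{-2}$, so $R\le5\lambda_{\{1,2\}}/m^2$.

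Conversely, every unit flow satisfies
\[
1=\sum_{\text{hubs }v\in\cV_1}w_{\{1\}}(v)+\sum_{\text{hubs }v\in\cV_2}w_{\{2\}}(v)-\sum_{e\text{ with two hubs}}w_e .
\]
One of the three sums has absolute value at least $1/3$. By the Cauchy--Schwarz inequality, $R\ge\frac19\min\{\lambda_{\{1\}}/m,\ \lambda_{\{1,2\}}/m^2\}$. At $\eps=m^{-1/(1+d)}$ we have $\lambda_{\{1\}}/m\ge1$ and $1\le\lambda_{\{1,2\}}/m^2\le2$, so $1/9\le R(\eps)\le10$. Theorem \ref{thm.main} and \eqref{eq.scale} give the first claim.

\medskip\noindent$\bullet$ \emph{Nonnegative local averages.}
Now take $\eps=m^{-1/(2+d)}$, uniform $\rho$, and the target \eqref{eq.ftheta} with independent uniform signs. Let the noise on $e$ be $(g(e_1)+g(e_2))/\sqrt2$, where the $g(v)$ are independent standard normal. This noise satisfies Assumption \ref{ass.noise}.

The points $x$ with $\phi_\Delta(x)=1$ for some $\Delta$ have total measure $4^{-d}$. Fix such $x$ and $\Delta$, and put $\omega=\sum_eW_e(x)\phi_\Delta(X_e)$. Given the covariates, the error at $x$ is a linear combination of the orthonormal variables $\theta_{\Delta'}$ and $g(v)$. Its conditional second moment is therefore at least
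\begin{equation}\label{eq.nonneg}
\kappa^2\eps^2(1-\omega)^2+\frac12\sum_v\Big(\sum_{e\ni v}W_e(x)\Big)^2 .
\end{equation}
Let $H$ count the hubs $v\in\cV_i$ with $X_v\in\Delta_i$, for $i=1,2$. Every edge that contributes to $\omega$ contains one of them. Since the weights are nonnegative, the inner sums in \eqref{eq.nonneg} at these $H$ hubs add up to at least $\omega$. Moreover $\EE H\le2m\eps^d=2\eps^{-2}$, so $H\le4\eps^{-2}$ with probability at least $1/2$. On this event, the Cauchy--Schwarz inequality bounds \eqref{eq.nonneg} below by
\[
\eps^2\big(\kappa^2(1-\omega)^2+\omega^2/8\big)\ge c\eps^2 .
\]
Integrating over $x$ shows that the risk is at least $c\,m^{-2/(2+d)}$ for some $\theta$.
\end{proof}

\section{Conclusion}\label{sec.conclusion}

We have determined, up to constants, the minimax squared error of learning a smooth function on a product space from any fixed pairing of independent objects. The design enters the rate only through an effective resistance, whose coefficients are given by the complexity of the factors and by the noise attached to them. This answers the question of \citet{yang2026} for the $L^2$ error, and it covers dyadic and multiway regression on incomplete designs. Our estimator is a weighted local fit that uses the smoothness and the bounds $\tau_S$. We have not treated adaptation to these parameters, errors in Sobolev norms, or pairings chosen after the covariates are seen.

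\appendix
\section*{Appendix}
\section{Proof of Lemmata in Section \ref{sec.proof}}

\subsection{Proof of Lemma \ref{lem.local}}\label{app.local}

We first record the variance bound given by the Hoeffding decomposition. Let $X\sim\rho$ be independent of $\Zb$. Let $\cA_S$ be the $\sigma$-field generated by $(X_i)_{i\in S}$ and $(Z_T)_{T\subset S}$, and let $\cA_\emptyset$ be trivial.

\begin{lemma}\label{lem.var}
For every square-integrable $F=F(X,\Zb)$ and every $w\in\RR^{\cE}$,
\[
\Var\Big(\sum_ew_eF(X_e,\Zb_e)\Big)\le2^kk!\sum_S\|w_S\|^2\ \EE\big[(\EE[F\mid\cA_S])^2\big].
\]
\end{lemma}

\begin{proof}
By independence, conditioning on $\cA_S$ and then on $\cA_T$ is the same as conditioning on $\cA_{S\cap T}$. Put $F_S=\sum_{T\subset S}(-1)^{|S\setminus T|}\EE[F\mid\cA_T]$, where the sum includes $T=\emptyset$. Then $\EE[F_S\mid\cA_T]=0$ unless $S\subset T$, so the $F_S$ are centered and orthogonal. Also $\EE[F\mid\cA_S]=\EE F+\sum_{\emptyset\ne T\subset S}F_T$. In particular, $F=\EE F+\sum_SF_S$ and $\EE F_S^2\le\EE[(\EE[F\mid\cA_S])^2]$.

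The value of $F_S$ at $(X_e,\Zb_e)$ depends on $e$ only through $t=e_S$. Denote it by $F_S[t]$. Then
\[
\sum_ew_e\big(F(X_e,\Zb_e)-\EE F\big)=\sum_S\sum_{t\in\cE_S}w_S(t)F_S[t].
\]
Suppose $t,t'\in\cE_S$ have different sets of entries, and choose $i$ such that $t_i$ is not an entry of $t'$. Condition on all covariates and hidden variables that do not involve the vertex $t_i$. This fixes $F_S[t']$, while $F_S[t]$ has conditional mean zero because $\EE[F_S\mid\cA_{S\setminus\{i\}}]=0$. So $F_S[t]$ and $F_S[t']$ are uncorrelated. At most $k!$ faces in $\cE_S$ have the same set of entries, so the inner sum has second moment at most $k!\|w_S\|^2\EE F_S^2$. The Cauchy--Schwarz inequality over $S$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.local}]
Let $I_i$ denote interpolation onto $\Pi_i$ in the variable $x_i\in\Delta_i$. It uses one point in a metric factor, and a rescaled fixed unisolvent set in a Euclidean factor. Each $I_i$ has norm at most $C$ in the supremum norm. By the Lipschitz property or Taylor's theorem, $|f-I_if|\le C\eps$ on $\Delta$. So $\bar f=I_1\cdots I_kf\in\Pi$ satisfies
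\[
|f-\bar f|=\Big|\sum_iI_1\cdots I_{i-1}(f-I_if)\Big|\le C\eps\quad\text{on }\Delta .
\]
Let $(\pi_a)$ be an orthonormal basis of $\Pi$ for the conditional measure $\rho(\cdot\mid\Delta)$. It has at most $C$ elements. In each Euclidean factor, the conditional measure is at least $B^{-2}$ times the uniform measure on the cube. Rescaling and the equivalence of norms on $\Pi$ give $|\pi_a|\le C$ on $\Delta$.

Write $p=\rho(\Delta)$ and $\widetilde f_{w,\eps}-\bar f=\sum_a\xi_a\pi_a$. Then \eqref{eq.normal} reads $\Gamma\xi=r$, where
\[
\Gamma_{aa'}=\sum_e\frac{w_e}{p}(1_\Delta\pi_a\pi_{a'})(X_e),\qquad
r_a=\sum_e\frac{w_e}{p}(1_\Delta\pi_a)(X_e)\big[(f-\bar f)(X_e)+\zeta(X_e,\Zb_e)\big].
\]
Since $w$ is a unit flow, $\EE\Gamma$ is the identity matrix and $\|\EE r\|\le C\eps$.

We apply Lemma \ref{lem.var} to two kinds of functions. First let $F=p^{-1}1_\Delta(X)g(X)$ with $|g|\le A$ on $\Delta$. Then $|\EE[F\mid\cA_S]|\le Ap_S^{-1}1_{\Delta_S}(X_S)$, which has second moment $A^2/p_S$. Next let $F=p^{-1}(1_\Delta\pi_a)(X)\zeta(X,\Zb)$. Then
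\[
\EE[F\mid\cA_S]=\frac{1_{\Delta_S}(X_S)}{p_S}\int\pi_a(X_S,x')\,\zeta_S\big((X_S,x'),\Zb\big)\prod_{i\notin S}\rho_i(dx'_i\mid\Delta_i).
\]
By Jensen's inequality and Assumption \ref{ass.noise}, this has second moment at most $C\tau_S^2/p_S$.

Let $\Theta=\sum_S(1+\tau_S^2/\eps^2)\|w_S\|^2/p_S$. With $\|\cdot\|_{\rm F}$ the Frobenius norm, we obtain
\[
\EE\|\Gamma-\EE\Gamma\|_{\rm F}^2\le C\Theta,\qquad\EE\|r-\EE r\|^2\le C\eps^2\Theta .
\]
By Markov's inequality, with probability at least $1-C\Theta$ we have both $\|\Gamma-\EE\Gamma\|_{\rm F}\le1/2$ and $\|r-\EE r\|\le\eps$. On this event $\Gamma$ is invertible and $\|\xi\|\le2\|r\|\le C\eps$. Hence $|\widetilde f_{w,\eps}-f|\le C\eps$ on $\Delta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem.split}}\label{app.split}

\begin{proof}
In this proof $C'$ denotes constants that depend only on $m$ and $k$. Let $w$ attain the minimum in \eqref{eq.R}. Color the vertices independently and uniformly with $2m$ colors, and fix one color. Put $\eta_v=2m-1$ if $v$ has this color, and $\eta_v=-1$ otherwise. These variables are independent, centered and bounded. The vector
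\[
\widetilde w_e=w_e\prod_{i=1}^k(1+\eta_{e_i})
\]
is supported on edges whose vertices all have the chosen color. Expanding the product gives
\begin{align*}
\sum_e\widetilde w_e-1&=\sum_T\sum_{t'\in\cE_T}w_T(t')\prod_{i\in T}\eta_{t'_i},\\
\widetilde w_S(t)&=\prod_{i\in S}(1+\eta_{t_i})\sum_{T\supset S}\ \sum_{t'\in\cE_T:\,t'_S=t}w_T(t')\prod_{i\in T\setminus S}\eta_{t'_i}.
\end{align*}
Products of the $\eta_v$ over different sets of vertices are orthogonal. In each inner sum, at most $k!$ terms involve the same set. Therefore
\[
\EE\Big(\sum_e\widetilde w_e-1\Big)^2\le C'\sum_T\|w_T\|^2,\qquad\EE\|\widetilde w_S\|^2\le C'\sum_{T\supset S}\|w_T\|^2 .
\]
We have $1\le\lambda_S\le\lambda_T$ whenever $S\subset T$. So both $\EE(\sum_e\widetilde w_e-1)^2$ and $\EE Q_\eps(\widetilde w)$ are at most $C'R(\eps)\le C'c_m$.

Call the color good if $\sum_e\widetilde w_e\ge1/2$ and $Q_\eps(\widetilde w)\le1/4$. If $c_m$ is small enough, Markov's inequality shows that each color is good with probability at least $1/2$. Some coloring thus has at least $m$ good colors. Dividing the corresponding vectors $\widetilde w$ by their sums gives the required flows.
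\end{proof}

\subsection{Proof of Lemma \ref{lem.absorb}}\label{app.absorb}

\begin{proof}
Since $1+\mu_S^2\le2\max\{1,\mu_S\}^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq.half}
\sum_{S\text{ noisy}}\frac{\|a_S\|}{\mu_S}+\sum_{T\text{ not noisy}}\|a_T\|\le\big(2^{k+1}\cdot2^{-k-3}\big)^{1/2}=\frac12 .
\end{equation}
If no set were noisy, any $e\in\cE'$ would give $1=\sum_Ta_T(e_T)\le1/2$. So some set is noisy, and by monotonicity $[k]$ is noisy. For a function $g:\cE'\to\RR$, define
\[
\|g\|_*=\min\Big\{\sum_{S\text{ noisy}}\frac{\|b_S\|}{\mu_S}\ :\ g(e)=\sum_{S\text{ noisy}}b_S(e_S)\ \text{ for all }e\in\cE'\Big\}.
\]
A representation exists because $[k]$ is noisy. The minimum is attained, since the problem is finite-dimensional, and $\|\cdot\|_*$ satisfies the triangle inequality.

Regard $a_T$ as the function $e\mapsto a_T(e_T)$ on $\cE'$. We claim that for every $T$ and every $g$,
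\begin{equation}\label{eq.module}
\|a_T\,g\|_*\le\|a_T\|\,\|g\|_* .
\end{equation}
Take an optimal representation $(b_S)$ of $g$. The product $a_T(e_T)b_S(e_S)$ is a function of the face $e_{S\cup T}$. The map $t\mapsto(t_T,t_S)$ is injective on $\cE_{S\cup T}$, so this function has Euclidean norm at most $\|a_T\|\|b_S\|$. Moreover $\mu_{S\cup T}\ge\mu_S$, so $S\cup T$ is noisy and $\|a_Tb_S\|_*\le\|a_T\|\|b_S\|/\mu_S$. Summing over $S$ proves \eqref{eq.module}.

On $\cE'$ we have $1=\sum_{S\text{ noisy}}a_S+\sum_{T\text{ not noisy}}a_T\cdot1$. Applying \eqref{eq.module} with $g=1$, and then \eqref{eq.half}, we obtain
\[
\|1\|_*\le\sum_{S\text{ noisy}}\frac{\|a_S\|}{\mu_S}+\sum_{T\text{ not noisy}}\|a_T\|\,\|1\|_*\le\frac12+\frac12\|1\|_* .
\]
Since $\|1\|_*$ is finite, it is at most $1$. An optimal representation of the constant function $1$ gives the required $b_S$.
\end{proof}

\end{document}
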